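# Minimax Regret of Failure-Aware Gaussian Process Optimization with Boundary Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

When evaluations of a black-box function can fail, the best feasible input often lies on the boundary of the failure region. We study deterministic failures on $[0,1]^d$, $d\ge2$, with a known budget $T$ and an $L$-Lipschitz objective of bounded kernel norm. The optimum is assumed to lie in a convex feasible set that contains a ball of radius $\zeta$. The known regret bound, for F-GP-UCB, has a term $T^{-\alpha}$ with $\alpha<1/d$, which was conjectured to be unavoidable for that algorithm. We prove this conjecture in the worst case over feasible regions, and show that the optimal exponent is $1/(d-1)$. A search along random rays adds only $O(L\zeta^{-2}T^{-1/(d-1)})$ to the usual simple regret bound. If $L$ and $\zeta$ are known, it adds $O(L(T/\zeta^2)^{1-1/d})$ to the usual cumulative regret bound. For small $\zeta$ and sufficiently large $T$, we construct a Lipschitz objective on which every algorithm pays these terms up to absolute constants, even if it knows the objective. With bounded second derivatives, the optimal factor in the added simple regret term becomes $\zeta^{-1}$.

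## 1 Introduction

A simulation may crash, and a synthesis may not produce the intended material. Such an experiment uses up budget and returns no objective value. Iwazaki, Takeno, Tanabe and Irie [1] model this as maximizing $f$ over an unknown set $S$, where a query outside $S$ reveals only that it failed. Their algorithm, F-GP-UCB, runs Gaussian process (GP) optimization outside shrinking neighborhoods of past failures.

For an optimum on the boundary of $S$, they assume that it belongs to a convex subset of $S$ containing a ball of radius $\zeta$. Their Theorem B.2 then bounds the simple regret, for large $T$, by
$$\tilde O(\gamma_T/\sqrt T)+O(L\zeta^{-1}T^{-\alpha}),\qquad \alpha<1/d,$$
where $\gamma_T$ is the maximum information gain. The second term is no better than the rate of grid search. They conjecture that F-GP-UCB cannot avoid it, and leave its necessity open.

**Our contribution.** We determine how far this term can be improved. The table lists the cost of failures at fixed confidence. The lower bounds hold for small $\zeta$ and large $T$, in the worst case over $S$.

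| Setting | Upper bound | Lower bound |
|---|---|---|
| F-GP-UCB, simple regret | $T^{-\alpha}$ [1] | $T^{-\alpha}$, for every non-constant Lipschitz $f$ |
| Lipschitz $f$, simple regret | $L\zeta^{-2}T^{-1/(d-1)}$ | the same, for some $f$ |
| Lipschitz $f$, cumulative regret | $L(T/\zeta^2)^{1-1/d}$ | the same, for some $f$ |
| $C^2$ objective, simple regret | $\zeta^{-1}T^{-1/(d-1)}$, for large $T$ | the same, for every non-constant $f$ |

The last two upper bounds use knowledge of $\zeta$ and of the regularity constants. Our statistical term is $\tilde O(\sqrt{\gamma_T/T})$, with an extra factor $\zeta^{-1}$ in the last row.

The exponents of $T$ are optimal for each non-constant Lipschitz objective. The sharp factor $\zeta^{-2}$ comes from a construction with about $\zeta^{-(d-1)}$ perforated screens, in which every point of every screen is the apex of a thin cone that misses all the other screens.

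**Related work.** Bachoc et al. [2] prove convergence, without a rate, under a latent GP model of failures. Stochastic failures are treated in [3]. To our knowledge, Theorem B.2 of [1] is the best earlier bound under our assumptions, and no lower bound reflecting the failures was known.

Without failures, simple regret $\tilde O(\sqrt{\gamma_T/T})$ is attained in [5] and cumulative regret $\tilde O(\sqrt{T\gamma_T})$ in [6], among others. We use the fixed-design confidence bound of [5] and phased elimination as in [6]. Appendix D of [1] explains why these algorithms do not extend directly to failures. Failure-free lower bounds appear in [7, 8].

Several other ingredients have precedents. Random lines drive hit-and-run optimization [10], and Cartis et al. [11] bound the probability that a random subspace meets a near-optimal ball. Testing whether a subproblem can beat the incumbent is the idea behind Chan's technique [12]. Searching a $(d-1)$-dimensional family of lines is standard in active learning of boundaries that are graphs [13]. In our problem, however, a line may enter and leave $S$ arbitrarily often. Our screens are in the spirit of Nikodym sets [14], and Appendix C uses a norming-set argument from scattered data approximation [15].

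## 2 Preliminaries

**Problem setup.** Let $\mathcal X=[0,1]^d$ with $d\ge2$. Distances use the maximum norm $\|\cdot\|$. Cubes are closed and axis-parallel. A ball of radius $\zeta$ is a set $\{x\in\mathcal X:\|x-\tilde x\|<\zeta\}$ with $\tilde x\in\mathcal X$.

A possibly randomized learner knows $T$ and queries $x_1,\dots,x_T$. If $x_t\in S$, it observes $f(x_t)+\xi_t$, where $\xi_t$ is $\sigma$-sub-Gaussian given the past and the learner's randomness. Otherwise it observes a failure. It finally outputs a point $\hat x$.

**Regret.** Let $x^*$ maximize $f$ over $S$, and write $f^*=f(x^*)$. Following [1], the loss of $x$ is $f^*-f(x)$ if $x\in S$, and $f^*-\min_{\mathcal X}f$ otherwise. The simple regret $r_T$ is the loss of $\hat x$, and a missing output counts as infeasible. The cumulative regret $R_T$ is the total loss of the queries.

**Regularity assumptions for the objective function.** The function $f$ is $L$-Lipschitz, so every loss is at most $L$. For upper bounds, $f$ also has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $k$ with $k(x,x)\le1$.

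**Gaussian process modeling.** Let $\mu$ and $s$ be the GP posterior mean and standard deviation, computed from successful observations with noise variance $\sigma^2$. Let $\gamma_T=\sup\frac12\ln\det(I+\sigma^{-2}K)$, where $K$ ranges over kernel matrices of $T$ points of $\mathcal X$. For $\delta\in(0,1)$, put
$$\ell=\ln\frac4\delta,\qquad \beta=B+\sqrt{2\ln\frac{8T^2}{\delta}},\qquad G=\beta^2\max\Big\{1,\frac{2\gamma_T}{\ln(1+\sigma^{-2})}\Big\}.$$
Thus $G=\tilde O(\gamma_T)$, where tildes hide logarithmic factors in $T$.

**Regularity assumption for the feasible region.** We use Assumption B.1 of [1], with $\zeta\in(0,1]$.

**Assumption 2.1.** *There is a convex set $D$ that contains a ball of radius $\zeta$ and satisfies $x^*\in D\subset S$.*

Write $\mathcal S_\zeta(f)$ for the family of such sets $S$. Nothing is assumed about $S\setminus D$. Our upper bounds do not need $x^*$ to be unique. It is unique in all the hard instances we construct, as [1] requires.

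## 3 Proposed algorithm

**Philosophy of algorithm construction.** Draw $p$ uniformly from $\mathcal X$ and, independently, $u$ uniformly from the surface of $[-1,1]^d$. The resulting *ray* is the ordered list of those points $p+(i/T)u$, $0\le i\le T$, that lie in $\mathcal X$. A point of a ray is *reachable* if it and all its predecessors lie in $S$.

A ray that starts in $D$ remains reachable until it leaves $D$. It therefore suffices to compete with reachable points, and a ray can be abandoned at its first observed failure.

**Algorithm 1: Sweep$(M,A,\epsilon)$**, for $A\subset\mathcal X$.

1. Draw $M$ independent rays, and reset the GP to its prior.
2. *Learning pass.* On each ray, visit the points of $A$ in order. Query the current point $x$ and update the GP for as long as $s(x)>\epsilon/\beta$. On a failure, delete $x$ and its successors, and move to the next ray.
3. Let $Z$ be the set of undeleted ray points in $A$. Freeze $\mu$ and clip it to $[-B,B]$. Set $v=-\infty$.
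4. *Climbing pass.* On each ray, visit the points of $Z$ in order. Query $x$ only if $\mu(x)>v+\epsilon$. On a success, set $\hat x=x$ and $v=\mu(x)$. On a failure, move to the next ray.
5. Return $(\hat x,v,\mu,Z)$.

The queries of the learning pass do not depend on its noise, which permits narrow confidence intervals. The set $Z$ may contain infeasible points, but the climbing pass certifies that $\hat x$ is feasible.

**Simple regret.** Run Sweep$(\lfloor T/4\rfloor,\mathcal X,4\sqrt{G/T})$ and output $\hat x$. This requires neither $L$ nor $\zeta$.

**Cumulative regret.** Put
$$\lambda_*=\big((64/\zeta^2)^{d-1}\ell/T\big)^{1/d}.$$
If $\lambda_*>1/8$, query arbitrarily. Otherwise, let $J$ be the largest integer with $2^{-J}\ge\lambda_*$, and set
$$\lambda_j=2^{-j},\qquad \epsilon_j=L\lambda_j,\qquad M_j=\Big\lceil (J-j+1)\,\ell\,\big(64/(\lambda_j\zeta^2)\big)^{d-1}\Big\rceil.$$
Start with $A_1=\mathcal X$. For $j=1,\dots,J$, run Sweep$(M_j,A_j,\epsilon_j)$ to obtain $(\hat x_j,v_j,\mu_j,Z_j)$, and define
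$$A_{j+1}=\{x\in\mathcal X:\ \|x-z\|\le3\lambda_j\text{ for some }z\in Z_j\text{ with }\mu_j(z)\ge v_j-4\epsilon_j\}.$$
Then query $\hat x_J$ repeatedly, or any point if it is undefined. Stop as soon as $T$ queries have been made.

## 4 Theoretical analysis

The proofs are in Appendices A–C.

**Key of regret analysis.** The first lemma separates the cost of failures from the cost of noise.

**Lemma 4.1.** *Consider a run of at most $T$ queries whose sweeps use at most $T$ rays in total.*

1. *Each sweep has at most $2M$ failures and at most $(1+\sqrt G/\epsilon)^2$ successes.*
2. *In a completed sweep, every reachable $z\in A$ lies in $Z$ and satisfies $\mu(z)\le v+\epsilon$.*
3. *With probability at least $1-\delta/2$, every completed sweep satisfies $|f-\mu|\le\epsilon$ on $Z$.*

The second lemma explains both the exponent $d-1$ and the factor $\zeta^2$. A ray pays one factor $\zeta^{d-1}$ to start in $D$, and another to aim at the narrow end of $D$.

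**Lemma 4.2.** *Let $Q\subset D$ be a cube of side $a$. With probability at least $(a\zeta/32)^{d-1}$, a ray has a reachable point within $1/T$ of $Q$. For $\lambda\in(0,1]$, with probability at least $(\lambda\zeta^2/64)^{d-1}$, it has a reachable point within $\lambda+1/T$ of $x^*$.*

**Regret upper bounds.**

**Theorem 4.3.** *Let $T\ge16$ and $S\in\mathcal S_\zeta(f)$. The two algorithms of Section 3 satisfy, respectively, with probability at least $1-\delta$,*
$$r_T\le12\sqrt{\frac GT}+\frac{65L}{\zeta^2}\Big(\frac{5\ell}{T}\Big)^{1/(d-1)},\tag{1}$$
$$R_T\le120\sqrt{GT}+74L\,\ell^{1/d}\Big(\frac{64T}{\zeta^2}\Big)^{1-1/d}.\tag{2}$$

If $f$ is known, one can skip the learning pass and use $\mu=f$ and $\epsilon=4L/T$. The first term of (1) is then replaced by $4L/T$.

**Regret lower bounds.** In the next two theorems the learner may know $f$, $L$ and $\zeta$. The noise is any i.i.d. sequence, possibly zero. We say that an inequality is *forced* on an algorithm if it holds with probability at least $1/2$ for some $S\in\mathcal S_\zeta(f)$. This set may depend on the algorithm and on $T$.

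**Theorem 4.4.** *For every non-constant Lipschitz $f$ there are $c_f,\zeta_f>0$ such that the following hold for all $\zeta\le\zeta_f$ and all $T\ge T_0(f,\zeta)$.*

1. *Each of $r_T\ge c_f\zeta^{-1}T^{-1/(d-1)}$ and $R_T\ge c_f(T/\zeta)^{1-1/d}$ is forced on every algorithm.*
2. *Fix $\alpha\in(0,1/d)$ and $\theta_0\in(0,1)$, and let $T_0$ also depend on $\alpha$. The inequality $r_T\ge c_f\theta_0T^{-\alpha}$ is forced on F-GP-UCB with these parameters, for any kernel and any confidence widths.*

Part 2 proves the conjecture of [1] in the worst-case sense. Part 1 matches the powers of $T$ in Theorem 4.3, but not the powers of $\zeta$. For Lipschitz objectives, it is the upper bound that is sharp.

**Theorem 4.5.** *For every $L>0$ and $\zeta\le2^{-8}$ there is an $L$-Lipschitz $f$ such that, for all $T\ge T_0(d,\zeta)$, each of*
$$r_T\ge2^{-23}\,\frac{L}{\zeta^2}\,T^{-1/(d-1)}\qquad\text{and}\qquad R_T\ge2^{-25}L\Big(\frac T{\zeta^2}\Big)^{1-1/d}$$
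*is forced on every algorithm. This $f$ has norm $L$ in the RKHS of a normalized rank-one kernel, for which $\gamma_T=O(\ln T)$.*

Thus a small information gain does not reduce the cost of failures. At fixed confidence, the failure terms in (1) and (2) exceed these lower bounds by factors independent of $d$, $L$, $\zeta$ and $T$.

**The case of smooth objectives.** Let $\mathcal F_H$ consist of the functions $g\in C^2(\mathcal X)$ with $\|\nabla g\|_1\le H$ and $\sum_{i,j}|\partial_i\partial_jg|\le H$ everywhere. On this class, the factor $\zeta^{-1}$ of Theorem 4.4 is attainable.

**Theorem 4.6.** *Suppose also that $f\in\mathcal F_H$, and that $H$ and $\zeta$ are known. For $T\ge T_0(d,\zeta,\delta)$ there is an algorithm such that, for every $S\in\mathcal S_\zeta(f)$, with probability at least $1-\delta$,*
$$r_T\le\frac{C_d}{\zeta}\bigg(\sqrt{\frac GT}+H\Big(\frac\ell T\Big)^{1/(d-1)}\bigg).$$

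**Consequences for common kernels.**

**Corollary 4.7.** *Fix $k$, $B$, Gaussian noise of variance $\sigma^2>0$, and a sufficiently small $\zeta$. Take worst cases over $f$ in the RKHS ball and $S\in\mathcal S_\zeta(f)$.*

1. *If $k$ is continuous and non-constant and its RKHS ball is uniformly Lipschitz, the minimax expected cumulative regret is $\tilde\Theta(\sqrt{T\gamma_T}+T^{1-1/d})$.*
2. *The minimax expected simple regret is $\tilde\Theta(T^{-\nu/(2\nu+d)}+T^{-1/(d-1)})$ for the Matérn kernel with $\nu>1$, and $\tilde\Theta(T^{-1/2}+T^{-1/(d-1)})$ for the Gaussian kernel.*
3. *For the Gaussian kernel with $d\ge4$ and $T\ge T_0(\zeta)$, the best simple regret that can be guaranteed with probability $3/4$ is $\Theta(\zeta^{-1}T^{-1/(d-1)})$, with constants independent of $\zeta$ and $T$.*

For the Gaussian kernel, failures therefore worsen the exponent of simple regret exactly when $d\ge4$. They worsen that of cumulative regret exactly when $d\ge3$.

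## 5 Practical considerations

**Computation.** A sweep evaluates the posterior at $O(T^2)$ points and needs no acquisition optimizer or covering test. The algorithm of Theorem 4.6 only establishes a query bound, and we do not claim that it is computationally efficient.

**Range of the bounds.** Theorem 4.5 concerns the leading constant as $T\to\infty$. For fixed $d$, our proof gives $\ln T_0=O(\zeta^{-(d-1)}\ln(1/\zeta))$. For an interior optimum, the main theorem of [1] has no Lipschitz term and can be better than (1).

## 6 Conclusions

For Lipschitz objectives under Assumption 2.1, failures cost $T^{-1/(d-1)}$ in simple regret and $T^{1-1/d}$ in cumulative regret. F-GP-UCB does not attain the first rate. The asymptotic factor in the simple regret term is $\zeta^{-2}$ for the worst Lipschitz objective and $\zeta^{-1}$ for smooth ones. The sharp dependence on $\zeta$ remains open at moderate horizons, and for the cumulative regret of smooth objectives.

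## References

[1] S. Iwazaki, S. Takeno, T. Tanabe, M. Irie. Failure-aware Gaussian process optimization with regret bounds. NeurIPS, 2023.

[2] F. Bachoc, C. Helbert, V. Picheny. Gaussian process optimization with failures: classification and convergence proof. *J. Global Optim.*, 2020.

[3] S. Iwazaki et al. No-regret Bayesian optimization with stochastic observation failures. AISTATS, 2025.

[4] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[5] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. NeurIPS, 2021.

[6] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[7] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

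[8] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[9] D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[10] Z. Zabinsky, R. Smith, J. McDonald, H. Romeijn, D. Kaufman. Improving hit-and-run for global optimization. *J. Global Optim.*, 1993.

[11] C. Cartis, E. Massart, A. Otemissov. Global optimization using random embeddings. arXiv:2107.12102, 2021.

[12] T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete Comput. Geom.*, 1999.

[13] R. Castro, R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inf. Theory*, 2008.

[14] K. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 1986.

[15] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A Proofs of the upper bounds

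### A.1 Proof of Lemma 4.1

*Part 1.* Each pass fails at most once per ray.

Let $s_1,\dots,s_n$ be the posterior standard deviations at the successful queries of the learning pass, just before they are made. They lie in $(\epsilon/\beta,1]$. Concavity of the logarithm and the information gain identity [4, Lemma 5.3] give
$$n(\epsilon/\beta)^2\ln(1+\sigma^{-2})\le\sum_i\ln(1+\sigma^{-2}s_i^2)\le2\gamma_T.$$
Hence $n\le G/\epsilon^2$. In the climbing pass, each success after the first raises $v\in[-B,B]$ by more than $\epsilon$. That pass therefore has at most $1+2B/\epsilon\le1+2\sqrt G/\epsilon$ successes. Adding the two counts proves the claim.

*Part 2.* No failure can occur at or before a reachable point $z$. So $z\in A$ is not deleted, and the climbing pass visits it. After this visit $\mu(z)\le v+\epsilon$, and $v$ never decreases.

*Part 3.* Condition on the history before the sweep and on its rays. The set $S$ is fixed, and posterior variances do not depend on observed values. The queries of the learning pass and the set $Z$ are therefore deterministic.

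Write the unclipped mean as $\sum_iw_i(x)y_i$, where $(x_i,y_i)$ are the successful observations of this pass. Expanding the posterior variance gives, as in [5, Proposition 1],
$$s(x)^2=\Big\|k(x,\cdot)-\sum_iw_i(x)k(x_i,\cdot)\Big\|_{\mathcal H_k}^2+\sigma^2\sum_iw_i(x)^2.$$
So the bias is at most $Bs(x)$, and the noise contribution is $s(x)$-sub-Gaussian. The error exceeds $\beta s(x)$ with probability at most $\delta/(4T^2)$.

Variances only decrease, so $\beta s\le\epsilon$ on $Z$. Clipping cannot increase the error, since $|f|\le B$. A union bound over at most $T(T+1)\le2T^2$ points completes the proof. ∎

### A.2 Proof of Lemma 4.2

The ball in $D$ contains a cube $Q_0$ of side $\zeta/2$. Let $\Delta\le1$ be the diameter of $D$. The closure of $D$ has extent $\Delta$ along some coordinate axis. Take a section of $Q_0$ orthogonal to that axis, and form the two pyramids joining it to extreme points in that direction. This gives
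$$\operatorname{vol}D\ge\Delta(\zeta/2)^{d-1}/d.\tag{3}$$

Fix $p\in D$, and let $r=\max_{q\in Q}\|q-p\|\le\Delta$. A whole facet of $Q$ lies on the surface of $p+[-r,r]^d$, whose area is $2d(2r)^{d-1}$. The half-line from $p$ in direction $u$ therefore meets $Q$ with probability at least $(a/(2\Delta))^{d-1}/(2d)$.

By (3), the probability that $p\in D$ and the half-line meets $Q$ is at least
$$\frac{\Delta^{2-d}}{2d^2}\Big(\frac{a\zeta}4\Big)^{d-1}\ge\Big(\frac{a\zeta}{32}\Big)^{d-1},$$
because $2d^2\le8^{d-1}$. On this event, the segment from $p$ to the meeting point lies in $D$. Its last ray point is reachable and within $1/T$ of $Q$.

For $x\in D$, define
$$Q_\lambda(x)=x+\lambda(Q_0-x).\tag{4}$$
This cube lies in $D$ and has side $\lambda\zeta/2$. All its points are within $\lambda$ of $x$. Taking $Q=Q_\lambda(x^*)$ proves the second claim. ∎

### A.3 Proof of Theorem 4.3

*Simple regret.* By Lemma 4.1, the sweep makes at most $T/2+(1+\sqrt T/4)^2\le3T/4$ queries, so it completes.

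Let $\lambda=64\zeta^{-2}(5\ell/T)^{1/(d-1)}$. If $\lambda>1$, then (1) is trivial. Otherwise, since $\lfloor T/4\rfloor\ge T/5$, Lemma 4.2 gives a reachable $z$ within $\lambda+1/T$ of $x^*$, except with probability $e^{-\ell}=\delta/4$. On the event of Lemma 4.1(3),
$$f(\hat x)\ge v-\epsilon\ge\mu(z)-2\epsilon\ge f^*-L(\lambda+1/T)-3\epsilon.$$
Since $1/T\le\lambda/64$, this proves (1).

For known $f$ and $\epsilon=4L/T$, the climbing pass has at most $1+T/4$ successes and gives $f(\hat x)\ge f(z)-\epsilon$. This proves the remark after the theorem.

*Cumulative regret.* The second term of (2) equals $74LT\lambda_*$, so we may assume $\lambda_*\le1/8$. Note that $\lambda_j\ge\lambda_*\ge1/T$. Writing $i=J-j$,
$$\sum_jM_j\le2T\lambda_*\sum_{i\ge0}(i+1)2^{-i}=8T\lambda_*\le T.$$
By Lemma 4.2, sweep $j$ has a reachable point $z_j$ within $2\lambda_j$ of $x^*$, except with probability $(\delta/4)^{J-j+1}$. These probabilities sum to at most $\delta/3$. Assume that all the $z_j$ exist and that the event of Lemma 4.1(3) holds.

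We prove by induction that
$$\{x\in\mathcal X:\|x-x^*\|\le2\lambda_j\}\subset A_j\subset\{f\ge f^*-24\epsilon_j\}.\tag{5}$$
This is clear for $j=1$. Suppose that it holds for $j$ and that sweep $j$ completes. Then $z_j\in Z_j$ and $\mu_j(z_j)\ge f^*-3\epsilon_j$. Lemma 4.1(2) and the feasibility of $\hat x_j$ give
$$f^*-4\epsilon_j\le v_j\le f^*+\epsilon_j.$$
Thus $\mu_j(z_j)\ge v_j-4\epsilon_j$. Every point within $2\lambda_{j+1}=\lambda_j$ of $x^*$ is within $3\lambda_j$ of $z_j$, and so lies in $A_{j+1}$. Conversely, if $x\in A_{j+1}$ with witness $z$, then
$$f(x)\ge\mu_j(z)-4\epsilon_j\ge v_j-8\epsilon_j\ge f^*-24\epsilon_{j+1}.$$
This proves (5).

The regret now has four parts.

- Failures cost at most $2L\sum_jM_j\le16LT\lambda_*$.
- Successes in sweeps with $\epsilon_j\le\sqrt{G/T}$ cost at most $24\sqrt{GT}$ in total.
- Successes in the other sweeps cost at most $\sum24\epsilon_j(2+2G/\epsilon_j^2)\le48L+96\sqrt{GT}$.
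- The final repetitions of $\hat x_J$ cost at most $5\epsilon_JT\le10LT\lambda_*$.

Since $T\lambda_*\ge1$, their sum is bounded by the right side of (2). ∎

## B Proofs of the lower bounds

### B.1 Preliminaries for proofs

An *$(N,\epsilon)$-family at level $v\ge\min f$* consists of compact convex sets $D_1,\dots,D_N\subset\mathcal X$ with three properties:

- Each $D_i$ contains a ball of radius $\zeta$.
- On each $D_i$, the function $f$ has a unique maximizer, with value at least $v+\epsilon$.
- The *tips* $D_i\cap\{f>v\}$ are pairwise disjoint.

Put $S_0=\{f\le v\}$ and $S_i=S_0\cup D_i$. Then $S_i\in\mathcal S_\zeta(f)$ for $i\ge1$. The set $S_0$ is used only for comparison.

**Lemma B.1.** *Fix such a family and an algorithm.*

1. *If, on $S_0$, the queries and the output always meet at most $N/2$ tips, then $r_T\ge\epsilon$ is forced. This applies whenever $N\ge4T$.*
2. *The inequality $R_T\ge\min\{T\epsilon,\lfloor N/2\rfloor(v-\min f)\}$ is forced.*

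*Proof.* Use the same noise and internal randomness for all feasible sets. The runs on $S_0$ and $S_i$ agree until tip $i$ is queried. Under $S_i$, every point outside that tip has loss at least $\epsilon$.

For part 1, averaging gives an $i$ whose tip is missed by the queries and the output on $S_0$ with probability at least $1/2$. On this event, the run on $S_i$ has the same output.

For part 2, consider the first $\lfloor N/2\rfloor$ failures on $S_0$, or all of them if there are fewer. Some tip $i$ contains none of these with probability at least $1/2$. Every query in a tip fails on $S_0$. So on this event, the run on $S_i$ either suffers the same $\lfloor N/2\rfloor$ failures or never visits tip $i$. ∎

### B.2 Proof of Theorem 4.4

**Lemma B.2.** *For non-constant Lipschitz $f$ there are positive constants $c,C,\zeta_f,\epsilon_f$ with the following property. If $\zeta\le\zeta_f$, $\epsilon\le\epsilon_f$ and $\epsilon\le w\le1$, there is an $(N,\epsilon)$-family with*
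$$N\ge c\big(w/(\zeta\epsilon)\big)^{d-1}.$$
*Its tips lie in one cube of side $Cw$, its level satisfies $v-\min f\ge c$, and $S_0$ contains a ball of radius $\zeta$.*

*Proof.* A Lipschitz function whose partial derivatives vanish almost everywhere is constant. After permuting and reflecting coordinates, we may therefore assume that $\partial_df>0$ on a set of positive volume. Taking a countable union over $r=1/n$, we find $r>0$ such that
$$K=\{x\in[r,1-r]^d:\ f(x-te_d)\le f(x)-2rt\text{ for all }t\in[0,r]\}$$
has positive volume.

Put $\kappa=4\zeta/r$. Choose $\zeta_f$ so that $\kappa\le\min\{1,r/L\}$, and let $\epsilon_f=r^2/8$. For $x\in K$, define the cone
$$D_x=\{x-te_d+z:\ 0\le t\le r,\ z\perp e_d,\ \|z\|\le\kappa t\}\subset\mathcal X.$$
At depth $t$ in this cone, $f\le f(x)-rt$. Hence $x$ is its unique maximizer. The cone contains the ball of radius $\zeta$ centered at $x-(r/2)e_d$, and all points of this ball have depth at least $r/4$.

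Cover $\mathcal X$ by at most $(2/w)^d$ cubes of side $w$. Cover the range of $f$ on each cube by at most $(L+1)w/\epsilon$ intervals of length $\epsilon$. For some cube $W$ and some $v$, the set $K'=K\cap W\cap\{v+\epsilon\le f\le v+2\epsilon\}$ satisfies
$$\operatorname{vol}K'\ge\frac{\epsilon\,w^{d-1}\operatorname{vol}K}{2^d(L+1)}.$$
For $x\in K'$, the tip of $D_x$ lies in $x+P$, where
$$P=[-2\kappa\epsilon/r,\,2\kappa\epsilon/r]^{d-1}\times[-2\epsilon/r,\,2\epsilon/r].$$
Take a maximal set of points $x_1,\dots,x_N\in K'$ for which the boxes $x_i+P$ are disjoint. The boxes $x_i+2P$ then cover $K'$, and each has volume $(8\epsilon/r)^d\kappa^{d-1}$. This gives the bound on $N$.

The tips lie in a cube of side $(1+4/r)w$. On the ball inside $D_{x_1}$ we have $f\le v+2\epsilon-r^2/4\le v$. Finally, $f(x_1-re_d)\le v+2\epsilon-2r^2\le v-r^2$. ∎

*Proof of Theorem 4.4(1).* Take $w=1$ and $T$ large. The choice $\epsilon=\zeta^{-1}(c/(4T))^{1/(d-1)}$ gives $N\ge4T$, and Lemma B.1(1) applies. The choice $\epsilon=(\zeta^{d-1}T)^{-1/d}$ gives $T\epsilon=(T/\zeta)^{1-1/d}$ and $N\ge cT\epsilon$, and Lemma B.1(2) applies. ∎

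*Proof of Theorem 4.4(2).* We use only three properties of F-GP-UCB [1, Algorithm 1]:

- The query $x_t$ is at distance at least $\theta_tt^{-\alpha}$ from all earlier failures.
- The scale $\theta_t$ is obtained from $\theta_{t-1}$ by halving for as long as no such point exists.
- The output, if there is one, is a successful query.

Decrease $\zeta_f$ so that $c\,\zeta_f^{-(d-1)}\ge2$. Since $\mathcal S_{\zeta_f}(f)\subset\mathcal S_\zeta(f)$, it suffices to treat $\zeta=\zeta_f$. Put $\rho=\theta_0\zeta_fT^{-\alpha}/2$. For large $T$, apply Lemma B.2 with $w=\epsilon=\rho/(2C)$. This gives at least two tips inside a cube of side $\rho/2$.

On $S_0$, the center of the feasible ball is at distance at least $\zeta_f$ from every failure. The scale is therefore halved only when it exceeds $\zeta_f$, and so $\theta_t\ge\min\{\theta_0,\zeta_f/2\}$. It follows that the failures up to time $T$ are at mutual distance at least $\rho$. At most one tip is queried, and the output lies in none. Lemma B.1(1) forces $r_T\ge\rho/(2C)$. ∎

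### B.3 Proof of Theorem 4.5

By scaling, take $L=1$. Write $m=d-1$, and call the last coordinate the height. Set
$$\kappa=32\zeta\le\tfrac18,\qquad n=\lceil(32\kappa)^{-m}\rceil,\qquad h_j=(\kappa/2)^j\quad(1\le j\le n).$$

**The screens.** Define holes and screens by
$$O_j=\{y\in\mathbb R^m:\operatorname{dist}(y,h_j\mathbb Z^m)<4\kappa h_j\},$$
$$Y_j=[\tfrac38,\tfrac58]^m\setminus\bigcup_{i<j}O_i,\qquad E_j=Y_j\times\{\tfrac12+h_j\}.$$
Thus the holes $O_j$ pierce every screen below $E_j$.

In one coordinate, at most $1/(4h_j)+2\le1/(2h_j)$ holes of $O_j$ meet $[\frac38,\frac58]$, and each has length $8\kappa h_j$. So $O_j$ covers at most a fraction $(16\kappa)^m$ of $[\frac38,\frac58]^m$. Since $(n-1)(16\kappa)^m\le1/2$,
$$\operatorname{vol}_mY_j\ge4^{-m}/2\ge8^{-m}\qquad\text{for every }j.\tag{6}$$

Define $f(x)=-\operatorname{dist}(x,\bigcup_jE_j)$. This function is 1-Lipschitz, with $|f|\le1$ and $\min f\le-1/2$. It has norm one for the kernel $k(x,x')=f(x)f(x')$, which satisfies $\gamma_T\le\frac12\ln(1+T/\sigma^2)$.

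**The cones.** For $y\in Y_j$, let $q(y)$ be its coordinatewise rounding to $h_j\mathbb Z^m$, with ties rounded up. Put $u=(q(y)-y)/h_j$, so that $\|u\|\le1/2$. Define
$$D_{j,y}=\{(y+tu+z,\ \tfrac12+h_j-t):\ 0\le t\le\tfrac14,\ \|z\|\le\kappa t\}\subset\mathcal X.$$
This cone has its apex on $E_j$, and its axis passes through $(q(y),\frac12)$.

Consider a point within $\zeta$ of the axis point at depth $1/8$. It has depth $t\in[\frac1{16},\frac14]$ and horizontal distance at most $3\zeta/2\le\kappa t$ from the axis. Hence $D_{j,y}$ contains a ball of radius $\zeta$.

**The cones pass through the holes.** Fix $\epsilon\le h_n/2$, and let $x\in D_{j,y}$ have depth $t$. We claim that
$$f(x)\le-\min\{t,\epsilon\}.\tag{7}$$
The screens $E_i$ with $i\le j$ lie at or above the apex, so they are at distance at least $t$ from $x$.

Suppose that $\operatorname{dist}(x,E_i)<\epsilon$ for some $i>j$. Comparing heights gives
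$$|h_j-t|<h_i+\epsilon\le2h_{j+1}=\kappa h_j.$$
The horizontal part of $x$ is $q(y)-(h_j-t)u+z$. Its distance from $q(y)$ is at most $\kappa h_j/2+2\kappa h_j<3\kappa h_j$. But $Y_i$ avoids $O_j$, so it is at distance at least $4\kappa h_j$ from $q(y)$. Therefore $\operatorname{dist}(x,E_i)\ge\kappa h_j>\epsilon$, a contradiction. This proves (7).

Take $v=-\epsilon$. By (7), the apex is the unique maximizer of $f$ on $D_{j,y}$, with value $0=v+\epsilon$. The tip lies at depths $t<\epsilon$.

**The tips are disjoint.** The heights of different screens differ by more than $\epsilon$, so their tips are disjoint.

Now let $y,y'\in Y_j$ with $\|y-y'\|\ge4\kappa\epsilon$. At depth $t<\epsilon$, the two axes differ by
$$(1-t/h_j)(y-y')+(t/h_j)\big(q(y)-q(y')\big).$$
Rounding is monotone, so the two summands never have opposite signs in any coordinate. The axes are thus at least $\|y-y'\|/2\ge2\kappa\epsilon$ apart. Both cross-sections have radius less than $\kappa\epsilon$, so these tips are disjoint too.

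**Counting.** By (6), a maximal $4\kappa\epsilon$-separated subset of $Y_j$ has at least $8^{-m}(8\kappa\epsilon)^{-m}$ points. Using all $n$ screens, we obtain an $(N,\epsilon)$-family with
$$N\ge(2^{11}\kappa^2\epsilon)^{-m}=(2^{21}\zeta^2\epsilon)^{-m},\qquad v-\min f\ge\tfrac14.$$

For simple regret, take $\epsilon=2^{-23}\zeta^{-2}T^{-1/m}$. Then $N\ge4T$, and Lemma B.1(1) applies.

For cumulative regret, define $\epsilon$ by $T\epsilon=(2^{-21}T/\zeta^2)^{1-1/d}$. Then $N\ge T\epsilon$. Once $T\epsilon\ge2$, Lemma B.1(2) forces $R_T\ge T\epsilon/16$.

Both choices satisfy $\epsilon\le h_n/2$ for $T\ge T_0(d,\zeta)$. ∎

## C Proofs for smooth objectives and common kernels

### C.1 Proof of Theorem 4.6

The constants $c_d,C_d>0$ depend only on $d$ and may change from line to line. First run the simple regret algorithm of Section 3, and write $\epsilon_0=4\sqrt{G/T}$. At least $T/4$ queries remain. With probability at least $1-\delta/2$, we have $|f-\mu|\le\epsilon_0$ on $Z$.

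**Step 1: a model that is accurate on all of $D$.** Let $\lambda=T^{-1/(2(d-1))}$ and $a=\lambda\zeta/32$. At most $a^{-d}$ cells of the grid $a\mathbb Z^d$ lie in $D$. By Lemma 4.2, the probability that one of them has no reachable point within $1/T$ is at most
$$a^{-d}\exp\big(-\tfrac15(\zeta/32)^{2(d-1)}\sqrt T\big).$$
For large $T$, this is at most $\delta/4$, and $1/T\le a$. Outside this exceptional event, every cube of side $4a$ in $D$ contains a reachable point, because its concentric cube of side $2a$ contains a grid cell. These points lie in $Z$, and $\hat x$ exists.

Let
$$\mathcal V=\{g\in\mathcal F_H:|g-\mu|\le\epsilon_0\text{ on }Z\},$$
which contains $f$. Choose $g\in\mathcal V$, put $e=2\epsilon_0+H\lambda^2$, and define
$$U=\{x\in\mathcal X:\ |g'(x)-g(x)|\le9e/\zeta\text{ for all }g'\in\mathcal V\}.$$
The learner knows $U$, and $Z\subset U$. We claim that $D\subset U$.

Fix $x\in D$ and $g'\in\mathcal V$. Let $P$ be the affine Taylor polynomial of $g'-g$ at $x$. On the cube $Q_\lambda(x)$ of (4), the Taylor error is at most $H\lambda^2$. Hence $|P|\le e$ on $Z\cap Q_\lambda(x)$.

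Choose opposite corners of this cube at which $P$ is largest and smallest. The subcubes of side $\lambda\zeta/8=4a$ at these corners contain points $z^+,z^-\in Z$. Therefore
$$2e\ge P(z^+)-P(z^-)\ge\|\nabla P\|_1\,\lambda\zeta/4.$$
It follows that $|g'(x)-g(x)|=|P(x)|\le e+\lambda\|\nabla P\|_1\le9e/\zeta$, as claimed.

**Step 2: optimizing the model.** Put $h=g/H\in\mathcal F_1$ and $S'=S\cap U\supset D$. Membership in $S'$ costs at most one query to test. Start from $\hat x\in S'$ and $v_0=h(\hat x)\ge h(x^*)-1$.

In round $j=1,\dots,J$, put
$$\epsilon=2^{-j},\qquad w=\|\nabla h\|_1+\sqrt\epsilon,\qquad W=\{v_{j-1}\le h\le v_{j-1}+3\epsilon\}.$$
Test $n_j$ independent points with density proportional to $w^2$ on $W$, skipping the round if $W$ has volume zero. Let $v_j$ be the largest value of $h$ found so far in $S'$. We will choose $J$ and $n_j$ so that $v_j\ge h(x^*)-2^{-j}$ for all $j$ with high probability.

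We first bound the total weight. Take a nondecreasing $C^1$ function $\psi$ with $|\psi|\le2\epsilon$ and $\psi'=1$ on $[v_{j-1},v_{j-1}+3\epsilon]$. Integration by parts gives
$$\int_W\|\nabla h\|_2^2\le\int_{\mathcal X}\nabla(\psi\circ h)\cdot\nabla h=\int_{\partial\mathcal X}\psi(h)\,\partial_{\mathrm n}h-\int_{\mathcal X}\psi(h)\sum_i\partial_i^2h\le2\epsilon(2d+1).$$
Hence $\int_Ww^2\le C_d\epsilon$.

Assume inductively that $v_{j-1}\ge h(x^*)-2\epsilon$. If $v_{j-1}\ge h(x^*)-\epsilon$, there is nothing to prove in this round. Otherwise, $W$ contains $\{|h-h(x^*)|\le\epsilon\}$.

Let $w_*=w(x^*)\in[\sqrt\epsilon,2]$ and $r=\epsilon/(2w_*)\le w_*/2$. On the set $D'=\{x\in D:\|x-x^*\|\le r\}$,
$$w\ge w_*/2,\qquad |h-h(x^*)|\le r(w_*+r)\le\epsilon.$$
There are two cases, depending on the diameter $\Delta$ of $D$.

- If $r\le\Delta$, then $D'$ contains $x^*+(r/\Delta)(D-x^*)$. By (3), $\int_{D'}w^2\ge c_dw_*^2r^d\zeta^{d-1}\ge c_d\epsilon^d\zeta^{d-1}$, using $d\ge2$ and $w_*\le2$.
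- If $r>\Delta$, then $D'=D$, and $\int_{D'}w^2\ge c_d\epsilon\zeta^d$.

Each sample therefore lands in $D'$ with probability at least
$$p_j=c_d\min\{(\zeta2^{-j})^{d-1},\zeta^d\}.$$
One such sample gives $v_j\ge h(x^*)-2^{-j}$.

Take $n_j=\lceil(J-j+2)\ell/p_j\rceil$. The induction then fails with probability at most $\sum_{i\ge2}(\delta/4)^i\le\delta/4$. The number of tests is at most
$$C_d\,\ell\,(2^J/\zeta)^{d-1}+C_d\,\ell J^2\zeta^{-d}.$$
Let $J$ be the largest integer for which the first summand is at most $T/8$. For large $T$, we have $J\ge1$ and the second summand is also at most $T/8$. Moreover, $2^{-J}\le C_d\zeta^{-1}(\ell/T)^{1/(d-1)}$.

Output the point of $S'$ that attains $v_J$. Both it and $x^*$ lie in $U$, so $r_T\le18e/\zeta+H2^{-J}$. This is the stated bound, and the three exceptional events have total probability at most $\delta$. ∎

### C.2 Proof of Corollary 4.7

The Matérn RKHS on $\mathcal X$ is norm-equivalent to the Sobolev space of order $\nu+d/2$, so it embeds continuously in $C^1(\mathcal X)$ when $\nu>1$. The Gaussian RKHS embeds continuously in $C^2(\mathcal X)$ [15]. We have $\gamma_T=\Theta(T^{d/(2\nu+d)})$ for the Matérn kernel [9] and $\gamma_T=O((\ln T)^{d+1})$ for the Gaussian kernel [4]. Theorem 4.3 with $\delta=1/T$ gives the upper bounds in parts 1 and 2.

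A non-constant kernel has a non-constant function in its RKHS ball. Theorem 4.4(1) therefore gives the lower bounds of order $T^{1-1/d}$ and $T^{-1/(d-1)}$.

The remaining terms are necessary already for $S=\mathcal X$. Under Gaussian noise, the minimax expected cumulative regret is $\Omega(\sqrt{T\gamma_T/\ln T})$ for every non-constant continuous kernel on a compact domain [8]. That paper defines $\gamma_T$ with regularizer $\sigma^2/B^2$, which changes it by at most a constant factor. The minimax expected simple regret is $\Omega(T^{-\nu/(2\nu+d)})$ for the Matérn kernel and $\Omega(T^{-1/2})$ for the Gaussian kernel [7].

For part 3, combine Theorem 4.4(1) with Theorem 4.6 at $\delta=1/4$. When $d\ge4$, the Gaussian kernel satisfies $\sqrt{G/T}=o(T^{-1/(d-1)})$. ∎
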